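# Dynamic facility location: The sharp continuous-approximation gap for stores on wheels with quadratic relocation costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Continuous approximation (CA) plans a fleet of mobile stores as a fluid. The plan presumes that stores follow the cheapest flow and also keep hexagonal service zones. These presumptions conflict, because the flow shears the hexagons. This paper computes the cost of the conflict. Demand is known and smooth, the city is convex, the fleet size is constant over the season, and relocation costs are quadratic in distance. The diameter of the city grows in proportion to the horizon $T$, and the CA problem is assumed to have a smooth positive solution. We prove that the optimal discrete cost is $T^3\mathsf{CA}+(\Gamma+o(1))T^2\log T$, where $\Gamma$ is an explicit weighted integral of the shear rate of the CA flow. The constant is positive whenever that flow is nonzero. It is approached by a policy in which rows of stores slide past one another, and the matching lower bound holds for all policies. Attaining it requires aligning the rows, on average, with a direction of maximal shear.

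**Keywords:** Mobile retail, dynamic facility location, continuous approximation, relocation cost, hexagonal layouts

## 1 Introduction

Stores on wheels turn facility location into a daily decision. A retailer with a fleet of vans can follow demand as it shifts across a city. Cao, Qi and Zhang (2025) plan such fleets by continuous approximation (CA): they optimize a smooth density of stores and convert this recipe into discrete locations. Their guarantee carries a term for the conversion error, the *CA gap*, and they leave the cost of moving stores as an open direction.

Once movement is charged, days can no longer be discretized separately. The fleet then faces two requirements.

**Proximity.** Customers are served most cheaply by regular hexagonal zones. The CA objective assumes such zones on every day.

**Mobility.** Relocation is cheapest when every store follows one smooth velocity field. That field generally stretches one direction more than another, so the zones lose their shape.

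It is therefore unclear whether a real fleet can approach the dynamic CA value, how closely, and by what motion. This paper answers these questions for known demand and quadratic relocation costs, when the CA recipe is smooth and positive. Its contributions are as follows.

I. *Formulation:* We add relocation costs to a mobile-store model and compare CA with the true discrete optimum. The diameter of the city and the horizon are both of order $T$, so the fleet size $N$ is of order $T^2$.

II. *Theoretical contributions:*

 a) We prove (Theorem 3) that
$$\mathsf{OPT}_T=T^3\,\mathsf{CA}+(\Gamma+o(1))\,T^2\log T,\qquad \Gamma=\frac1{8\pi}\iint\gamma\,\sqrt{\tfrac{\sqrt3}{2}\,mS}\;dx\,dt .$$
Here $\gamma$ is the shear rate of the CA flow, $m$ is the relocation coefficient, and $S$ is an explicit stiffness of hexagonal zones. Unless the recipe is motionless, the relative gap has exact order $(\log N)/\sqrt N$.

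 b) We construct a policy that comes within any tolerance of $\Gamma$ (Theorem 1).

 c) We prove a matching lower bound with no assumption on the structure of the policy (Theorem 2).

III. *Design implications:* The CA objective is indifferent to the orientation of the hexagons. Relocation costs select one: rows should run at $45^\circ$ to the principal axes of stretching (Corollary 1).

Section 2 reviews related work and Section 3 sets up the model. Section 4 constructs the policy and Section 5 proves its optimality. Sections 6 and 7 discuss implications and limitations. Proofs are in the appendices.

## 2 Literature review

**Dynamic facility location.** Relocation costs appear already in Wesolowsky (1973). Wang, Lim and Ouyang (2017) develop a CA model for opening facilities in a growing market. Coester, Huang and Mitzenmacher (2026) study competitive algorithms for clustering with movement costs. The model closest to ours is that of Cao, Qi and Zhang (2025). They bound the single-period gap between a recipe and its discretization by within-zone variances, without movement costs. We know of no earlier sharp error estimate for CA with moving facilities.

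**Continuous approximation and hexagonal layouts.** Daganzo (2005) and Ansari et al. (2018) survey CA, and Ouyang and Daganzo (2006) give a static discretization procedure. The optimality of hexagons is due to Fejes Tóth (1953); Gruber (1999, 2001) gives a short proof and a stability theorem. Chen and Xie (2026) solve a static location-routing problem with uniform demand up to $O(\sqrt N)$. Caglioti, Golse and Iacobelli (2018) derive an elastic energy for deformed hexagonal layouts. Our Lemma 2 follows the classical decomposition of a zone into side triangles, also used by Chen and Xie, and keeps its exact quadratic term.

**Mean-field control.** The dynamic CA is a transport problem in the form of Benamou and Brenier (2000), and its optimality conditions form a mean-field game system (Lasry and Lions 2007). Convergence rates in mean-field control (e.g., Munoz 2026) concern costs that are fixed functionals of the empirical distribution. Here the arrangement of neighboring stores matters at leading order.

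**Vortices and dislocations.** Physicists describe quantum crystals by dislocation lines in space-time, where conservation of particles forces dislocations to glide (Cvetkovic, Nussinov and Zaanen 2006, Beekman et al. 2017). This picture guides our construction. Lemma 8 adapts the ball method of Sandier (1998) and Jerrard (1999), as applied to superconductors by Sandier and Serfaty (2007). Lemma 7 is related to the identity of Nye (1953) and the rigidity estimate of Müller, Scardia and Zeppieri (2014). Slicing by longitudinal strains comes from the theory of bounded deformation (Ambrosio, Coscia and Dal Maso 1997).

## 3 The model of mobile stores with relocation costs

### 3.1 Formulation

**City and demand.** Let $\mathcal X\subset\mathbb R^2$ be compact and convex with nonempty interior. Let $\rho>0$ be a smooth demand density on $\mathcal Q=[0,1]\times\mathcal X$. Throughout, smooth means $C^\infty$ in a neighborhood of the set.

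For an integer $T$, the city is $T\mathcal X$ and the season lasts $T$ days. A function on $\mathcal Q$ evaluated at $y=(t,x)\in T\mathcal Q$ means its value at $y/T$. The same convention applies to the coefficients of differential forms.

**Objective.** A *policy* consists of a fleet size $N$ and locations $x_{tj}\in T\mathcal X$ for $0\le t\le T$ and $1\le j\le N$. Customers use the nearest store, and
$$\mathsf{Cost}_T=\sum_{t=0}^{T-1}\Bigg[\int_{T\mathcal X}\rho(t,x)\,f\big(\min_j|x-x_{tj}|\big)dx+\sum_{j=1}^N\Big(b+\frac m2|x_{t+1,j}-x_{tj}|^2\Big)\Bigg].$$
Here $b>0$ is the daily facility cost and $m>0$. The loss $f\ge0$ is smooth on $[0,\infty)$, with $f'>0$ on $(0,\infty)$. Examples are travel cost, $f(s)=s$, and sales lost to distance, $f(s)=1-e^{-c_0s}$. Let $\mathsf{OPT}_T$ be the infimum over policies.

In this scaling, store spacings and nightly moves are of order one, and all three costs are of order $T^3$. Constants $c,C>0$ never depend on $T$ or on the policy, and $T$ is assumed large.

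### 3.2 Challenges

**Conservation of stores:** Two good layouts need not be connected by short moves. Repairing a sheared layout must not require stores to appear or vanish.

**Arbitrary competitors:** A policy may contain holes, crowds, and patches with different orientations. A lower bound cannot presume a reference lattice.

**A gap spread over scales:** The logarithm collects equal contributions from all dyadic lengths between $1$ and $\sqrt T$. No single zone or day reveals it.

### 3.3 Continuous approximation and cost analysis

Let $e_1=(1,0),e_2,e_3$ be unit vectors at mutual angles $2\pi/3$. They generate the triangular lattice $\Lambda$. Write $R_\theta$ for rotation by $\theta$, and set $n_k=R_{\pi/2}e_k$ and $h=\sqrt3/2$.

The Voronoi cell $\mathcal H_a$ of $a\Lambda$ is a hexagon of area $z=ha^2$. Put $M(z)=\int_{\mathcal H_a}f(|x|)dx$. With store density $\mu=1/z$ and velocity $v$, the CA problem is
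$$\mathsf{CA}=\inf_{\mu,v}\int_{\mathcal Q}\mu\Big(\rho M(1/\mu)+b+\frac m2|v|^2\Big).$$
A smooth pair with $\mu>0$ is *feasible* if $\partial_t\mu+\operatorname{div}(\mu v)=0$ and the flow of $v$ maps $\mathcal X$ onto itself. Define
$$\psi=\rho M'(z),\qquad \beta=z\psi-\rho M(z)>0 .$$
Thus $\beta$ is the marginal service value of a store. We assume that the optimality conditions have a classical solution.

**Assumption 1 (Smooth Recipe).** There are a feasible pair $(\mu,v)$ and a smooth function $p$ on $\mathcal Q$ such that
$$mv=\nabla p,\qquad \partial_tp+\frac m2|v|^2=b-\beta,\qquad p(0,\cdot)=p(1,\cdot)=0 .$$

Assumption 1 is in force from now on, and $\mu,v,z,a,\psi,\beta$ refer to this recipe. Two families of instances satisfy it.

**Case 1 (Prescribed Flow).** Take any smooth $p$ that vanishes at $t=0,1$, such that the flow of $v=\nabla p/m$ preserves $\mathcal X$ and $\beta:=b-\partial_tp-\frac m2|v|^2>0$. Transport any smooth positive initial density by $v$. The result is the recipe for $\rho=\beta/(zM'(z)-M(z))$.

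**Case 2 (Mild Seasonality).** Let $\mathcal X=[0,1]^2$ and $f(s)=s$ or $s^2$. Consider smooth positive demands that are even and 2-periodic in each of $t,x_1,x_2$. Assumption 1 holds for every such demand that is sufficiently $C^2$-close to a given time-independent one.

Indeed, $\mu$ is a smooth function of $\beta/\rho$ with negative derivative, so the continuity equation becomes an equation for $p$. Its linearization at $p=0$ is $\partial_t(c_1\partial_tp)+\operatorname{div}(\mu\nabla p)/m$, with $c_1>0$. This operator is invertible between the periodic Hölder spaces of functions odd in $t$ and even in $x_1,x_2$. The implicit function theorem and Schauder estimates give a smooth solution.

For a policy, set $\mathsf{Gap}=\mathsf{Cost}_T-T^3\mathsf{CA}$ and
$$w_{tj}=x_{t+1,j}-x_{tj}-v(t,x_{tj}),\qquad \mathcal E_t=\sum_j\beta(t,x_{tj})+\int_{T\mathcal X}\Big(\rho f\big(\min_j|x-x_{tj}|\big)-\psi\Big)dx .$$
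The gap splits into layout losses and deviations from the flow.

**Lemma 1.** The recipe is optimal, and $\mathsf{CA}=\int_{\mathcal Q}\psi$. Every policy satisfies
$$\mathsf{Gap}=\sum_{t<T}\mathcal E_t+\big(1+O(1/T)\big)\frac m2\sum_{t<T}\sum_j|w_{tj}|^2+O(N+T^2).$$

Layout losses are governed by the *stiffness*
$$S=\frac{\rho a}6\int_0^1f'\Big(\frac a2\sqrt{1+\tau^2/3}\Big)\frac{1-\tau^2}{\sqrt{1+\tau^2/3}}\,d\tau>0 .$$
For example, $S=\rho a^2/9$ when $f(s)=s^2$. For a $2\times2$ matrix $H$, let
$$q(H)=\sum_k(e_k\cdot He_k)^2=\tfrac38(\operatorname{tr}H)^2+\tfrac34|H^{\rm sym}|^2 .$$
The sum is unchanged if the triple $(e_k)$ is rotated.

Consider a side of a convex polygon that has the origin in its interior. Let $d$ be the distance from the origin to the line of the side. Let $\alpha^-<\alpha^+$ be the angles of its endpoints, measured from the perpendicular, and let $r^\pm=d\sec\alpha^\pm$. Put $\delta=|d-a/2|+|\alpha^-+\pi/6|+|\alpha^+-\pi/6|$.

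**Lemma 2.** Freeze $\rho$ and $a$ at a point of $\mathcal Q$. There are positive numbers $\kappa,S',S''$, smooth in $(\rho,a)$, and a side defect $\Phi(d,\alpha^-,\alpha^+)$ with the following properties.

(I) Every convex $n$-gon $\mathcal V$ with the origin in its interior satisfies
$$\beta+\int_{\mathcal V}(\rho f(|x|)-\psi)\,dx=\kappa(6-n)+\sum_{\rm sides}\Phi .\tag{1}$$

(II) Always $\Phi\ge c\min(1,\delta^2)$. For small $\delta$,
$$\Phi=\frac{Sz}2\Big(\frac{2d}a-1\Big)^2+S'\sum_\pm\Big(r^\pm-\frac a{\sqrt3}\Big)^2+O(\delta^3).$$

(III) If $H$ is small and $\mathcal V$ is the Voronoi cell of $a(I+H)^{-1}\Lambda$, then (1) divided by $|\mathcal V|$ equals $W(H)+O(|H|^3)$, where $W(H)=Sq(H)+S''(\operatorname{tr}H)^2$.

Finally, let $D=\nabla v-\frac12(\operatorname{div}v)I$ on $\mathcal Q$. This symmetric matrix has eigenvalues $\pm\gamma/2$, where $\gamma\ge0$ is the *shear rate*. The *directions of maximal shear* lie at $45^\circ$ to its eigenvectors. Define
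$$g=\frac{\gamma}{8\pi}\sqrt{hmS},\qquad \Gamma=\int_{\mathcal Q}g .$$

## 4 The CA-Slip algorithm

### 4.1 A slip decomposition

If one row of a triangular lattice slides past the next by one spacing, the lattice is restored. A fleet can absorb shear through such slips. They must be spread out in space and time, so that stores stay close to the CA velocity.

We describe layouts by a *phase* $u(t,x)\in\mathbb R^2/\Lambda$ whose zeros are store sites. Ideally $du$ would equal the vector-valued 1-form
$$F=(F_1,F_2)=a^{-1}R_\theta\,(dx-v\,dt)$$
for some angle field $\theta$. Shear prevents this. Any discrepancy can be written as $\zeta=\zeta_0\,dt+HF$, with a vector $\zeta_0$ and a matrix $H$. Its cost per unit area will be
$$E(\zeta)=W(H)+\frac m{2h}|\zeta_0|^2 .$$

**Lemma 3.** Let $\varepsilon>0$. Every point of $\mathcal Q$ has a neighborhood with smooth real functions $\theta,P_k,Q_k$ $(k=1,2,3)$ and a smooth vector function $U$ such that:

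(I) $F=dU+\sum_ke_kP_k\,dQ_k$;

(II) $n_k\cdot F$ is a linear combination of $dP_k$ and $dQ_k$ with smooth coefficients;

(III) $\frac1{8\pi}\sum_k\big[E(e_k\,dP_k)+E(e_k\,dQ_k)\big]\le g+\varepsilon$ at the points of $\mathcal Q$ in that neighborhood.

Property (II) says that slips travel along rows. It is what allows stores to be conserved.

### 4.2 From a phase to a fleet

Constants in this subsection and its proofs may depend on $\varepsilon$. Cut $\mathcal Q$ by a cubical grid into finitely many *blocks*, each compactly contained in a neighborhood from Lemma 3.

Let $\eta$ be the conjugate differential of the Green function of $\mathbb R^2/\mathbb Z^2$. It is a periodic 1-form with odd coefficients. It satisfies $d\eta=-ds_1\wedge ds_2$ off $\mathbb Z^2$, and near $0$ it equals $\frac1{2\pi}d\arg s$ plus a smooth form.

Draw independent uniform shifts $\xi_0\in\mathbb R^2/\Lambda$ and $\xi_1,\xi_2,\xi_3\in\mathbb R^2/\mathbb Z^2$. Off its poles, $s_1ds_2+\eta(s+\xi_k)$ is closed and has integer periods. It is therefore the differential of an $\mathbb R/\mathbb Z$-valued function $\vartheta_k$. On each block, dilated by $T$, set
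$$\Pi_k(y)=\sqrt T\,(P_k,Q_k)(y/T),\qquad u(y)=\xi_0+T\,U(y/T)+\sum_ke_k\,\vartheta_k(\Pi_k(y)).\tag{2}$$
Then $du=F+\zeta$, where $\zeta=\sum_ke_k\eta_k$ and $\eta_k$ is the pullback of $\eta$ by $\Pi_k+\xi_k$. Put
$$r_k=\sqrt T\operatorname{dist}(\Pi_k+\xi_k,\mathbb Z^2),\qquad \Delta_1=\sum_k\frac1{r_k},\qquad \Delta_2=\sum_{k<l}\frac1{r_kr_l}.$$

Fix a large constant $K_0$. A point is *regular* if all $r_k>K_0$ and it is farther than $K_0$ from the boundary of its dilated block. It is *$K$-deep* if all points within distance $K$ are regular.

Zeros of $u$ are not exactly conserved from day to day. The next lemma provides an exactly conserved fluid that nearly follows them.

**Lemma 4.** There is a feasible pair $(\tilde\mu,\tilde v)$ on $T\mathcal Q$, independent of $\xi_0$, with $\mu/2\le\tilde\mu\le2\mu$ and $|\tilde v|\le C$, such that at regular points
$$|h\tilde\mu-\det\nabla u|+|(\partial_t+\tilde v\cdot\nabla)u|\le C\Delta_2 .$$

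A *site* on day $t$ is a $(10\max a)$-deep zero of $u(t,\cdot)$. Near a site, the lift of $u(t,\cdot)$ that vanishes there is a diffeomorphism close to a similarity. The *tile* of the site is the preimage of $\mathcal H_1$ under this lift, with $\mathcal H_1$ taken half-open. Tiles are disjoint and cover all sufficiently deep points.

> **Algorithm CA-Slip**
>
> 1. Draw the shifts. Form the phase (2) and the fluid of Lemma 4.
> 2. For each day $t$, let $\mathrm{pr}_t$ send each tile to its site. Send every other point to a nearest point of a finite 1-net of the city.
> 3. Take a maximal $2K_1$-separated set in the city, with $K_1$ a large constant. For each of its points $x$, redirect to $\mathrm{pr}_t(x)$ just enough fluid from $B(x,K_1)$ that this location receives mass at least one.
> 4. Apply the maps $\mathrm{pr}_t$ to the fluid trajectories. This gives a fractional flow in a network with one layer per day.
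> 5. Round every arc flow and node throughput up or down, preserving flow conservation and expectations. Decompose the integer flow into store trajectories.

Step 5 is possible because a flow polytope with integer bounds has integer vertices.

**Theorem 1 (Cost of CA-Slip).** Under Assumption 1, for every $\varepsilon>0$, the algorithm returns a random policy with
$$\mathbb E[\mathsf{Gap}]\le(\Gamma+\varepsilon|\mathcal X|)\,T^2\log T+C_\varepsilon T^2 .$$

## 5 Gap analysis

We now bound the gap of an arbitrary policy from below. Write $\lambda=\log T$. It suffices to treat policies with $\mathsf{Gap}\le(2\Gamma+1)T^2\lambda$. These have $N\le CT^2$, since $\mathsf{Cost}_T\ge bNT$.

From here on, dependence on a small parameter $\varepsilon$ is displayed as $C_\varepsilon$. Terms $o(\cdot)$ refer to $T\to\infty$ with $\varepsilon$ fixed, uniformly over policies.

### 5.1 Local structure of low-cost policies

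For the analysis only, we *clean* each daily layout by deleting duplicate stores and adding stores in large holes. Define a measure $\nu$ on space-time by placing, for each $t<T$:

- mass $\sum_{\rm sides}\Phi$ at each store of the cleaned layout, computed from its Voronoi cell with $\rho,a$ frozen at the store;
- a small fixed mass $c$ at each deleted or added store;
- mass $\frac m2|w_{tj}|^2$ at each $(t,x_{tj})$.

**Lemma 5.** The cleaning can be done so that all cells have diameter at most $C$ and
$$\mathsf{Gap}\ge(1-C/T)\,\nu(T\mathcal Q)-CT^2 .$$

Fix a large constant $K$ and set $\omega(y)=\nu(B(y,K))$. Call $y$ *good* if it is farther than $K$ from $\partial(T\mathcal Q)$ and $\omega(y)<\varepsilon^2$. Write $G^+$ for the $K$-neighborhood of a set $G$. Near a good point, the policy itself defines a phase.

**Lemma 6.** For small $\varepsilon$, every good point $y$ has a Lipschitz *chart* $u:B(y,3)\to\mathbb R^2$. On each day it maps the Delaunay triangles of the stores affinely to triangles of $\Lambda$. Overlapping charts differ by an orientation-preserving isometry of $\Lambda$.

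Define $\theta$, a symmetric matrix $H$, and a vector $w$ by the polar decomposition $a\nabla u=R_\theta(I+H)$ and by $(\partial_t+v\cdot\nabla)u=-\nabla u\,w$. Then, on $B(y,3)$,
$$|H|+|w|+\operatorname{osc}\theta\le C\big(\sqrt{\omega(y)}+1/T\big).\tag{3}$$
For every measurable set $G$ of good points,
$$\int_G\Big(Sq(H)+\frac{m\mu}2|w|^2\Big)\le(1+C\varepsilon)\,\nu(G^+)+\frac{C|G^+|}T .\tag{4}$$

The cost does not penalize $\theta$ directly. Even so, the orientation is almost constant over distances somewhat larger than $\sqrt T$. Set $\ell=\sqrt T\lambda^2$. Call a space-time cube $\mathcal C$ of side $\ell$ *light* if the concentric cube $5\mathcal C$ lies in $T\mathcal Q$ and $\nu(5\mathcal C)\le\ell\lambda^6$.

**Lemma 7.** For every light cube there are a complex function $\Theta$ on $2\mathcal C$ and a constant $\Theta_0$ of modulus one with the following properties. First, $|\nabla\Theta|\le C$. Second, $|\Theta(y)-e^{6i\theta}|\le C(\sqrt{\omega(y)}+1/T)$ throughout the chart of each good point $y$. Third, for every family of parallel planes $\Sigma_s$, indexed by signed distance,
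$$\int\|\Theta-\Theta_0\|_{L^2(\Sigma_s\cap2\mathcal C)}\,ds\le C_\varepsilon\ell\lambda^9 .$$

### 5.2 The exact gap

We slice each light cube by planes that contain the flow direction and a normal to the rows. On such a plane, the phase counts rows. The recipe asks this count to change at a steady rate, but it can change only by integers. The next lemma prices the mismatch.

**Lemma 8.** Let $\Sigma\subset\mathbb R^2$ be convex with diameter $O(\ell)$. Let $\mathsf A$ be a smooth 1-form on $\Sigma$ whose curl is $(B+O(1/\lambda))/T$, where $B=O(1)$ is constant. Let $\mathcal B$ be a finite union of closed discs of total radius at most $\lambda^{O(1)}$. Every locally Lipschitz $\vartheta:\Sigma\setminus\mathcal B\to\mathbb R/\mathbb Z$ satisfies
$$\int_{\Sigma\setminus\mathcal B}|d\vartheta-\mathsf A|^2\ge\frac{|B|\,|\Sigma|\,\lambda}{4\pi T}-o(\lambda^5).$$

The resulting bound also records orientation. On day $t$, take the line through the two stores nearest to $x$, and measure its angle with a direction of maximal shear. Let $\phi_t(x)\in[0,\pi/12]$ be the distance from this angle to $\frac\pi6\mathbb Z$, with $\phi_t(x)=0$ when the angle is undefined. In a triangular lattice, $\phi_t$ is the least angle between a row and a direction of maximal shear.

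**Theorem 2 (Lower Bound).** Under Assumption 1, uniformly over all policies,
$$\mathsf{Gap}\ge\frac{\log T}T\sum_{t<T}\int_{T\mathcal X}g\,\frac{\cos(\pi/6-2\phi_t(x))}{\cos(\pi/6)}\,dx-o(T^2\log T).$$

The ratio of cosines is at least one. Together with Theorem 1, this gives the main result.

**Theorem 3 (Dynamic CA Gap).** Under Assumption 1,
$$\mathsf{OPT}_T=T^3\,\mathsf{CA}+(\Gamma+o(1))\,T^2\log T .$$
Moreover, $\Gamma>0$ if and only if $v\not\equiv0$. In particular, $\Gamma>0$ whenever demand is not of the form $\rho_1(t)\rho_2(x)$.

## 6 Managerial insights

**The price of shear.** Under Assumption 1, dynamic CA is asymptotically exact, and its leading error can be computed from the recipe alone. Local translation and uniform expansion of the fleet add nothing to $\Gamma$. Shear is charged linearly, although the relocation cost is quadratic, because it is absorbed by a proportional number of slips.

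**The value of orientation.** The ratio of cosines in Theorem 2 is at least $1+c\phi_t$. This yields a necessary design rule.

**Corollary 1.** Under Assumption 1, every sequence of policies with cost $\mathsf{OPT}_T+o(T^2\log T)$ satisfies
$$T^{-3}\sum_{t<T}\int_{T\mathcal X}\gamma\,\phi_t(x)\,dx\to0 .$$

For example, take Case 1 on the unit square with $p$ a small multiple of $\sin(\pi t)\cos(\pi x_1)$. The recipe moves stores horizontally, yet one family of rows should run diagonally. Keeping the worst orientation multiplies the leading gap by at least $2/\sqrt3$.

**The limits of learning.** Theorem 2 applies to every realized sequence of locations. No demand-learning algorithm can therefore close this gap to the CA value.

## 7 Conclusion

For a smooth positive recipe and quadratic relocation costs, this paper determines the leading error of dynamic CA, constructs policies that approach it, and identifies the orientation they need.

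The model takes demand as known and the fleet size as constant, and it omits replenishment tours. Assumption 1 is verified for Cases 1 and 2, not for every demand. The logarithm dominates terms of order $T^2$ only slowly, so the expansion is not a numerical forecast for small fleets. Relocation costs linear in distance, and the next term of the expansion, are left open.

## A Notation

| Symbol | Description |
|---|---|
| $\rho,\ f,\ b,\ m$ | demand, distance loss, facility cost, relocation coefficient |
| $\mu,\ v,\ z,\ a$ | density, velocity, zone area and spacing of the recipe |
| $\psi,\ \beta$ | CA cost density and marginal value of a store |
| $S,\ \gamma,\ g,\ \Gamma$ | stiffness, shear rate, gap density, gap constant |
| $e_k,\ n_k,\ h$ | row directions, row normals and row spacing of $\Lambda$ |
| $\nu,\ \omega$ | defect measure and its local mass |
| $\lambda,\ \ell$ | $\log T$ and $\sqrt T\log^2T$ |

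## B Proofs in Section 3

**Proof of Lemma 1.** The derivative $M'(z)$ is the mean of $f(|x|)$ over $\partial\mathcal H_a$. Hence $M$ is convex, and $\rho M(z')+\beta\ge\psi z'$ for all $z'>0$, with equality at $z$. By Assumption 1, every vector $v'$ satisfies
$$b+\frac m2|v'|^2=\beta+\frac m2|v'-v|^2+(\partial_tp+v'\cdot\nabla p).$$
For a feasible pair $(\mu',v')$, the last bracket integrates to zero against $\mu'$. The cost of that pair is therefore at least $\int\psi$, with equality for the recipe.

For a policy, take $v'=x_{t+1,j}-x_{tj}$. The last bracket is the increment of $Tp(y/T)$ along the move, up to $O((1+|w_{tj}|^2)/T)$. These increments sum to zero along each trajectory. Finally, $\sum_{t<T}\int_{T\mathcal X}\psi=T^3\mathsf{CA}+O(T^2)$. □

**Proof of Lemma 2.** Put $r_*=a/\sqrt3$ and $\varphi(s)=\rho f(s)-\psi$. The function $\varphi$ is strictly increasing and has mean zero over a side of $\mathcal H_a$. It therefore changes sign between $a/2$ and $r_*$.

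Let $L(r)=\int_{r_*}^r\varphi(s)s\,ds$. For some $r_-\in[0,r_*)$, it is negative on $(r_-,r_*)$ and positive on $(0,r_-)\cup(r_*,\infty)$. For $0<d<r_*$, let $I_d=\{|\alpha|\le\arccos(d/r_*)\}$ and
$$J(d)=\int_{|x|\le r_*,\ x_1\ge d}\varphi(|x|)\,dx=-\int_{I_d}L(d\sec\alpha)\,d\alpha .$$
Then
$$J'(d)=-2\sqrt{r_*^2-d^2}\int_0^1\varphi\Big(\sqrt{d^2(1-\tau^2)+r_*^2\tau^2}\Big)d\tau .$$
The last integral increases strictly in $d$ and vanishes at $a/2$. So $J$ has the unique maximum $\kappa:=J(a/2)>0$. Differentiating again gives $J''(a/2)=-2\sqrt3S$.

For a side with $I=[\alpha^-,\alpha^+]$, define $\Phi=\kappa+\int_IL(d\sec\alpha)d\alpha$. In polar coordinates, the left side of (1) equals $\beta-2\pi L(0)-n\kappa+\sum\Phi$. For $\mathcal H_a$, both that left side and every $\Phi$ vanish. Hence $\beta-2\pi L(0)=6\kappa$, which proves (I).

For (II), if $d\ge r_*$ then $\Phi\ge\kappa$. If $d<r_-$, then $L(d\sec\alpha)$ is negative on two symmetric intervals. When $I$ meets at most one of them,
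$$\kappa-\Phi\le\int_{r_-}^{r_*}\frac{-L(r)\,d}{r\sqrt{r^2-d^2}}\,dr\le\frac{J(r_-)}2\le\frac\kappa2,$$
because the integrand increases in $d$. In every remaining case, $L(d\sec\alpha)\le0$ on $I_d\setminus I$ and $L(d\sec\alpha)\ge0$ on $I\setminus I_d$. Thus
$$\Phi=\kappa-J(d)+\int_{I\triangle I_d}|L(d\sec\alpha)|\,d\alpha .$$

This is bounded away from zero unless $\delta$ is small, uniformly over the compact range of $(\rho,a)$. For small $\delta$, the first difference is $\sqrt3S(d-a/2)^2+O(\delta^3)$. Since $L'(r_*)>0$, each endpoint contributes $S'(r^\pm-r_*)^2+O(\delta^3)$ with $S'>0$. The variables $(d,r^-,r^+)$ are local coordinates for the side, so (II) follows.

For (III), the six sides come in pairs with $2d/a-1=-e_k\cdot He_k+O(|H|^2)$. Every $r^\pm$ is the circumradius of a lattice triangle. To first order, its relative change is the mean relative change of the three side lengths, which is $-\frac12\operatorname{tr}H$. Apply (I) and (II). □

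## C Proofs in Section 4

**Proof of Lemma 3.** Extend $v$ and $\mu(0,\cdot)$ smoothly, and extend $\mu$ by transport. The continuity equation then holds near $\mathcal Q$. It says that
$$\Omega_0=F_1\wedge F_2=h\mu\,(dx_1-v_1dt)\wedge(dx_2-v_2dt)$$
is closed. Let $\mathbf v=\partial_t+v\cdot\nabla$, and write $dF=dt\wedge\mathsf KF+\mathsf c\,\Omega_0$ with a matrix $\mathsf K$ and a vector $\mathsf c$. Since $F(\mathbf v)=0$, the form $\mathsf KF$ is the Lie derivative of $F$ along $\mathbf v$. Using $\mathbf va=\frac a2\operatorname{div}v$, we find
$$\mathsf K=R_\theta\big(\nabla v-\tfrac12(\operatorname{div}v)I\big)R_{-\theta}+(\mathbf v\theta)R_{\pi/2}.$$
This matrix has trace zero.

At the given point $y_0$, choose the value of $\theta$ so that the first term is $\frac\gamma2(e_1n_1^\top+n_1e_1^\top)$. Choose $\mathbf v\theta$ so that $\mathsf K=\gamma e_1n_1^\top$. Choose $\nabla\theta$ so that $a^{-1}e^{i\theta}$ satisfies the Cauchy–Riemann equations at $y_0$, which gives $\mathsf c(y_0)=0$. An affine $\theta$ meets all three requirements.

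The matrices $e_kn_k^\top$ form a basis of the trace-free matrices, so $\mathsf K=\sum\gamma_ke_kn_k^\top$ with smooth $\gamma_k$. For any functions $c_k$ with $\sum c_ke_k=\mathsf c$, we have
$$dF=\sum_ke_k\Omega_k,\qquad \Omega_k=\gamma_k\,dt\wedge(n_k\cdot F)+c_k\Omega_0 .$$
The equation $d\Omega_3=0$ prescribes $\mathbf vc_3$. Solve it with $c_3$ equal to a constant $\delta>0$ on the time slice through $y_0$. This determines $c_1$ and $c_2$. Since $ddF=0$, the forms $\Omega_1$ and $\Omega_2$ are closed too.

Because $\sum e_k=0$, all $c_k(y_0)$ equal $\delta$. At $y_0$, therefore,
$$\Omega_1=(\gamma\,dt+\delta F_1)\wedge F_2,\qquad \Omega_2=\Omega_3=\delta F_1\wedge F_2 .$$
By Darboux's theorem, a closed nonvanishing 2-form in $\mathbb R^3$ is locally $dP\wedge dQ$. Write $\Omega_k=dP_k\wedge dQ_k$. Poincaré's lemma gives (I), and $\Omega_k\wedge(n_k\cdot F)=0$ gives (II).

Fix $s>0$. After a linear change of each pair $(P_k,Q_k)$ with determinant one, we have at $y_0$
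$$(dP_1,dQ_1)=\big(s(\gamma\,dt+\delta F_1),\,F_2/s\big),\qquad (dP_k,dQ_k)=\sqrt\delta\,(F_1,F_2)\quad(k=2,3).$$
Now $E(e_1dt)=m/(2h)$ and $E(e_1F_2)=h^2S/2$. As $\delta\to0$, the sum in (III) at $y_0$ tends to
$$\frac{s^2\gamma^2m}{2h}+\frac{h^2S}{2s^2}.$$
Its infimum over $s$ is $\gamma\sqrt{hmS}=8\pi g$. Choose $s$, then $\delta$, and then a small enough neighborhood. □

The next two proofs use some elementary estimates. Within a block, the $r_k$ are $C$-Lipschitz and at most $\sqrt T$. Hence $\Delta_1^2\ge\Delta_2\ge1/T$. Differentiating $\eta$ gives
$$|\eta_k|\le C/r_k,\qquad |\nabla_y^2u|\le C\Delta_1^2,\qquad |\nabla_y^3u|\le C\Delta_1^3 .\tag{5}$$
At a fixed point the $r_k$ are independent, with densities at most $2\pi r/T$. Consequently
$$\mathbb P(r_k\le r)\le\pi r^2/T,\qquad \mathbb E\Delta_2\le C/T,\qquad \mathbb E\big[\Delta_1^3\mathbf 1_{\rm regular}\big]\le C/T .\tag{6}$$

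**Proof of Lemma 4.** Expanding $du=F+\sum e_k\eta_k$ gives
$$du_1\wedge du_2=\Omega_0+\sum_k\eta_k\wedge(n_k\cdot F)+O(\Delta_2).\tag{7}$$
We show that the sum is almost exact.

Multiply $\eta$ by a radial cutoff around each pole, equal to zero within distance $K_0/(2\sqrt T)$ and to one beyond $K_0/\sqrt T$. Call the result $\tilde\eta$, and its pullbacks $\tilde\eta_k$. For $j=1,2$, the 2-form $\tilde\eta\wedge ds_j$ has an odd density $\varsigma$, hence mean zero, and $|\varsigma(s)|\le C/\operatorname{dist}(s,\mathbb Z^2)$.

This form has a smooth periodic primitive $Z_j$ that is bounded independently of $T$ and $K_0$. Indeed, near $0$ the primitive $\big(\int_0^1\tau\varsigma(\tau s)d\tau\big)(s_1ds_2-s_2ds_1)$ is bounded by $C$. Multiply it by a fixed cutoff and extend it periodically. The remaining density is bounded and has mean zero, so convolution with the gradient of the Green function gives it a bounded primitive.

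By Lemma 3(II), $n_k\cdot F=\sqrt T\sum_j\alpha_{kj}\,d\Pi_{kj}$, where $|\alpha_{kj}|\le C$ and $|d\alpha_{kj}|\le C/T$. The 1-form
$$Y_k=\sqrt T\sum_j\alpha_{kj}\,(\Pi_k+\xi_k)^*Z_j$$
is bounded and satisfies $dY_k=\tilde\eta_k\wedge(n_k\cdot F)+O(1/T)$.

In each dilated block, take a smooth cutoff $\chi$ supported in the interior. Let it equal one at distance $K_0$ or more from the boundary, with $|\nabla\chi|\le C/K_0$. Set
$$\Omega=\Omega_0+\sum_{\rm blocks}d\Big(\chi\sum_kY_k\Big).$$
This form is smooth and closed, and it equals $\Omega_0$ near $\partial(T\mathcal Q)$. Moreover, $|\Omega-\Omega_0|\le C/K_0$ with $C$ independent of $K_0$. For large $K_0$ we can thus write
$$\Omega=h\tilde\mu\,(dx_1-\tilde v_1dt)\wedge(dx_2-\tilde v_2dt),$$
where $(\tilde\mu,\tilde v)$ is feasible and obeys the stated bounds.

At regular points, (7) gives $du_1\wedge du_2-\Omega=O(\Delta_2)$. The $dx_1\wedge dx_2$ component is the first estimate. For the second, contract with $\partial_t+\tilde v\cdot\nabla$, which annihilates $\Omega$, and use that $\nabla u$ is uniformly invertible. □

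**Proof of Theorem 1.** Take $K_1$ large enough that each disc in Step 3 carries mass at least one and contains the whole preimage of $\mathrm{pr}_t(x)$. The discs are disjoint, so every location $\mathrm{pr}_t(x)$ in that step is occupied after rounding. Thus every customer is within $C$ of a store. Also, every move has length at most $C$, and $N\le CT^2$.

Let $x'$ be the image of $x$ under the flow of $\tilde v$ from day $t$ to day $t+1$. Put $w=\mathrm{pr}_{t+1}(x')-\mathrm{pr}_t(x)-v(t,x)$. Rounding preserves expected arc and node costs, so Lemma 1 gives
$$\mathbb E[\mathsf{Gap}]=\sum_{t<T}\mathbb E\int\Big[\rho f\big(\min_j|x-x_{tj}|\big)-\psi+\tilde\mu\beta+\tilde\mu\frac m2|w|^2\Big]dx+O(T^2).\tag{8}$$
The integrand is bounded.

*Exceptional sets.* By (6), for any fixed $K$, the points that are not $K$-deep have expected area $O(T^2)$, summed over all days. By Lemma 4, each tile has mass $1+O(\int_{\rm tile}\Delta_2)$. The redirected mass therefore has expected total $O(T^2)$.

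A site is empty with probability at most its mass deficit, so the expected number of empty sites is also $O(T^2)$. Each empty site affects a bounded area. At a cost of $O(T^2)$, we may thus evaluate (8) at deep points only, as if no mass were redirected and no site were empty.

Fix such a point and condition on $\xi_1,\xi_2,\xi_3$. Then $u(t,x)$ is uniform on $\mathbb R^2/\Lambda$. The quantities $\Delta_1,\Delta_2$ change by bounded factors within bounded distance. Write $\zeta=\zeta_0dt+HF$ at this point.

*Service.* Let $\mathcal V$ be the Voronoi cell of $(\nabla u)^{-1}\Lambda=aR_{-\theta}(I+H)^{-1}\Lambda$. Let $s\in\mathcal V$ solve $u(t,x)+\nabla u\,s=0$ modulo $\Lambda$. Then $s$ is uniform on $\mathcal V$. By (5), there is a site at $x+s'$, where
$$s'=s-\tfrac12(\nabla u)^{-1}\nabla^2u(s,s)+O(\Delta_1^3|s|^3).$$
Hence $f(|s'|)-f(|s|)$ is an odd function of $s$ plus $O(\Delta_1^3)$. The odd part averages to zero because $\mathcal V=-\mathcal V$.

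Lemma 4 gives $\tilde\mu=1/|\mathcal V|+O(\Delta_2)$. By Lemma 2(III), the first three terms in (8) have conditional mean at most $W(H)+C(\Delta_1^3+\Delta_2)$.

*Relocation.* Along the fluid trajectory, a lift of $u$ changes overnight by $O(\Delta_2)$, and this change does not depend on $\xi_0$. Except with probability $O(\Delta_2)$, the sites $\mathrm{pr}_t(x)$ and $\mathrm{pr}_{t+1}(x')$ are therefore zeros of the same lift. In that case Taylor's formula gives
$$\zeta_0+\nabla u\,w=O(\Delta_1^2).$$
So $|w|=a|\zeta_0|+O(\Delta_1^2)$. Since $\tilde\mu a^2=1/h+O(\Delta_1)$, the last term in (8) has conditional mean at most $\frac m{2h}|\zeta_0|^2+C(\Delta_1^3+\Delta_2)$.

*Averaging the shifts.* The form $E$ is nonnegative, and $E(\zeta)\le\sum_kE(e_k\eta_k)+C\Delta_2$. If $\Pi_k+\xi_k$ has polar coordinates $(r,\alpha)$ about the nearest pole, then
$$\eta_k=\frac{-\sin\alpha\,dP_k+\cos\alpha\,dQ_k}{2\pi r\sqrt T}+O(T^{-1/2}).$$
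Integrating over $r\ge T^{-1/2}$ yields
$$\mathbb E\big[E(e_k\eta_k)\mathbf 1_{r_k\ge1}\big]=\frac{\log T}{8\pi T}\big[E(e_kdP_k)+E(e_kdQ_k)\big]+O(1/T).$$
By (6) and Lemma 3(III), deep points contribute at most $((g+\varepsilon)\log T+C)/T$ per unit area and day. Summation proves the theorem. □

## D Proofs in Section 5

**Proof of Lemma 5.** Deleting a duplicate lowers $\mathcal E_t$ by $\beta\ge c$. Let $\bar a=\max a$. By convexity, there is a constant $K_2$ such that every disc $B(x,K_2)$ with $x\in T\mathcal X$ contains a disc of radius $\bar a$ inside the city.

If no store lies within $2K_2$ of $x$, add one at the center of the smaller disc. Customers in the hexagon $\mathcal H_a$ around it were previously at distance at least $\bar a$ from all stores. So $\mathcal E_t$ falls by at least
$$\rho z\big(f(\bar a)-M'(z)\big)-O(1/T)\ge c .$$
After $O(T^2)$ additions, no such $x$ remains.

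Enclose the city in the interior of a convex polygon with $O(T)$ sides, lying within distance one of the city. Take Voronoi cells in this polygon. They have bounded diameter. Enlarging the domain and freezing coefficients at the stores changes $\mathcal E_t$ by $O(T)$. By (1) and Lemma 1, it remains to prove $\sum_{\rm cells}\kappa(n-6)\le CT$.

For each cell, $n-6=\frac3\pi\sum(\text{angle}-2\pi/3)$, summed over its corners. By Euler's formula there are $O(T^2)$ corners in all. At each vertex of the diagram, replace the values of $\kappa$ in the incident cells by a common one. The total error is $O(T)$.

At an interior vertex, at least three angles sum to $2\pi$. At a boundary vertex that is not a corner of the polygon, at least two angles sum to $\pi$. Both kinds contribute nonpositive amounts. The corners of the polygon contribute $O(T)$. □

**Proof of Lemma 6.** Take $K$ large compared with the cell diameters and $\max|v|$, and take $\varepsilon$ small. No store is added or deleted near a good point.

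By Lemma 2(II), each side of a nearby cell subtends an angle close to $\pi/3$. The cell is therefore a hexagon within $O(\sqrt\omega)$ of a regular one centered at its store. Three cells meet at each vertex, and neighbors are mirror images in their common side. Thus the Delaunay triangles are equilateral of side $a$, up to $O(\sqrt\omega+1/T)$, and six of them surround each store.

Overnight, each store moves by $v+O(\sqrt\omega)$, so neighbors remain at distance close to $a$. In the next day's layout, the only stores at such a distance from a given store are its six neighbors. Hence the triangulation persists. Interpolate the vertices linearly in time.

Map one moving triangle affinely onto a triangle of $\Lambda$, preserving orientation, and continue across edges. The continuation closes up around each vertex, since six triangles meet there. It is therefore single-valued on the ball, and it is unique up to the first choice. Adjacent triangles share an edge, so their rotation angles differ by $O(\sqrt\omega+1/T)$. Up to $O(1/T)$, the field $w$ is the affine interpolation of the $w_{tj}$. This proves (3).

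For (4), consider one triangle during one night. Its area is $(1+O(\varepsilon))z/2$. Let $\epsilon_k(s)$, $0\le s\le1$, be the relative deviations of its side lengths from $a$. Since $q$ is rotation invariant and positive definite on symmetric matrices,
$$q(H)\le(1+C\varepsilon)\sum_k\epsilon_k^2+C/T .$$
Each $\epsilon_k$ is affine in $s$ up to $O(\max_j|w_{tj}|^2+1/T)$, where $j$ runs over the three vertices. Hence
$$\int_0^1\epsilon_k^2\,ds\le\tfrac12\big(\epsilon_k(0)^2+\epsilon_k(1)^2\big)+C\varepsilon\max_j|w_{tj}|^2+C/T .$$

Each edge belongs to two triangles and corresponds to two cell sides. By Lemma 2(II), each of those sides has $(1+C\varepsilon)\Phi\ge\frac{Sz}2\epsilon_k^2-C/T$. The mean of $|w|^2$ over a triangle is at most $\frac13\sum_j|w_{tj}|^2+C/T$, and each store belongs to six triangles. Summing over the moving triangles that meet $G$ gives (4). □

**Proof of Lemma 7.** Let $a_0,v_0$ be the values at the center of $\mathcal C$, and identify $\mathbb R^2$ with $\mathbb C$. In this proof, $\nabla$ and $\operatorname{div}$ act in space-time. Put $\mathcal D(y)=\nu(B(y,K+1))+(\ell/T)^2$. Then $\int_{4\mathcal C}\mathcal D\le C\ell\lambda^8$.

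*An identity for the orientation.* Let $\sigma$ be a mollifier supported in the unit ball. At a point $y$ within distance one of a good point $y'$, set $\bar u=u*\sigma$. By (3), the chart differs from an affine map $a_0^{-1}e^{i\theta_0}(x-v_0t)+\text{const}$ by $O(\delta)$ in Lipschitz norm, where $\delta=\sqrt{\omega(y')}+\ell/T$. Note that $\delta\le2\min(\varepsilon,\sqrt{\mathcal D(y)})$.

Let $\partial,\bar\partial$ be the complex derivatives in $x$, and let $\partial_0=\partial_t+v_0\cdot\nabla_x$. Define real $\tau,\bar\theta$ and complex $q_1,q_2$ by
$$a_0\,\partial\bar u=e^{\tau+i\bar\theta},\qquad \bar\partial\bar u=q_1\,\partial\bar u,\qquad \partial_0\bar u=q_2\,\partial\bar u .$$
The functions $\tau,q_1,q_2,e^{6i\bar\theta}$ do not depend on the chart. The functions $\tau,q_1,q_2$, their gradients, and $\nabla\bar\theta$ are all $O(\delta)$. Commuting derivatives gives
$$i\,\bar\partial\bar\theta=\partial q_1-\bar\partial\tau+O(\delta^2),\qquad i\,\partial_0\bar\theta=\partial q_2-\partial_0\tau+O(\delta^2).$$
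Because $\bar\theta$ is real, these equations determine its whole gradient. Thus $\nabla\bar\theta=\operatorname{div}\mathsf L+O(\delta^2)$, where $\mathsf L$ is a fixed real-linear function of $(\tau,q_1,q_2)$.

Take a smooth cutoff $0\le\chi\le1$ that equals one on the good set, is supported within distance less than one of it, and has $|\nabla\chi|\le C$. Where $\nabla\chi\ne0$, we have $\mathcal D\ge\varepsilon^2$. The function $\Theta=\chi e^{6i\bar\theta}$ has the first two stated properties. With $\mathsf M=6i\Theta\mathsf L$, the product rule gives, on $4\mathcal C$,
$$\nabla\Theta=\operatorname{div}\mathsf M+\mathsf m,\qquad |\nabla\Theta|^2+|\mathsf M|^2+|\mathsf m|\le C_\varepsilon\mathcal D .$$

*Summing over scales.* Let $\|\cdot\|_*=\int\|\cdot\|_{L^2(\Sigma_s)}ds$. This norm is translation invariant. For functions restricted to $2\mathcal C$, it is at most $C\sqrt\ell\,\|\cdot\|_2$.

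Write $\sigma_r=r^{-3}\sigma(\cdot/r)$, and similarly for other kernels. We have $\sigma-\sigma_2=\operatorname{div}\Psi$ for a smooth $\Psi$ supported in $B(0,2)$. Hence
$$\Theta*\sigma_r-\Theta*\sigma_{2r}=\mathsf M*(\nabla\Psi)_r+\mathsf m*(r\Psi_r).$$
By scaling, $\|(\nabla\Psi)_r\|_1$ and $\|r\Psi_r\|_*$ are bounded. On $2\mathcal C$, for $r\le\ell/2$, the difference therefore has $*$-norm at most
$$C\big(\sqrt\ell\,\|\mathsf M\|_2+\|\mathsf m\|_1\big)\le C_\varepsilon\ell\lambda^8 .$$

The same bound holds for $\Theta-\Theta*\sigma$, by the estimate on $\|\nabla\Theta\|_2$. At a dyadic $r\in(\ell/4,\ell/2]$,
$$|\nabla\Theta*\sigma_r|\le C\big(\ell^{-5/2}\|\mathsf M\|_2+\ell^{-3}\|\mathsf m\|_1\big)\le C_\varepsilon\lambda^8/\ell^2 .$$
So $\Theta*\sigma_r$ is within $C_\varepsilon\ell\lambda^8$, in $*$-norm, of its central value $\Theta_0$. Summing the $O(\lambda)$ scales gives the claimed estimate.

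Finally, $|\Theta|=1$ on $\mathcal C$ outside a set of volume $C_\varepsilon\ell\lambda^6$. Since $\|\cdot\|_1\le C\ell\|\cdot\|_*$, we get $\big||\Theta_0|-1\big|\le C_\varepsilon\lambda^9/\ell$. Normalizing $\Theta_0$ therefore preserves the estimate. □

**Proof of Lemma 8.** We use the ball growth lemma (Sandier and Serfaty 2007, Chapter 4). Finitely many closed discs of total radius $r_0$ can be covered by families $\mathcal B(s)$, $s\ge0$, of disjoint closed discs, with increasing unions and total radius $e^sr_0$. Apart from finitely many merging times, each disc keeps its center and its radius grows like $e^s$.

Call the integral $\mathcal I$. We may assume $\mathcal I\le C\lambda^5$, since otherwise there is nothing to prove. Enlarge $\mathcal B$ so that $r_0\ge1$. Grow the discs until their total radius is $\sqrt T/\lambda$, which happens at $s_1=(\frac12-o(1))\lambda$.

Consider the inner parallel sets of $\Sigma$ at distances between $\ell/\lambda$ and $2\ell/\lambda$. Each omits area $O(\ell^2/\lambda)$, so the claim is trivial if one is empty. The boundaries of most of them avoid the final discs. By the coarea formula, one such set $\Sigma'$ has
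$$\int_{\partial\Sigma'}|d\vartheta-\mathsf A|^2\le2\mathcal I\lambda/\ell .$$
Its perimeter is $O(\ell)$. By the Cauchy–Schwarz inequality and Stokes' theorem, the degree of $\vartheta$ on $\partial\Sigma'$ is
$$d=B|\Sigma|/T+O(\lambda^3).$$

At each stage $s>0$, the degrees $d_j$ on the circles inside $\Sigma'$ are integers with sum $d$. The circulation of $\mathsf A$ on each circle is $O(\lambda^{-2})$. So a circle of radius $r$ and degree $d_j$ satisfies
$$r\oint|d\vartheta-\mathsf A|^2\ge\frac{(|d_j|-C\lambda^{-2})_+^2}{2\pi}\ge(1-o(1))\frac{|d_j|}{2\pi}.$$
The circles sweep disjoint annuli, and $dr/r=ds$. Hence $\mathcal I\ge(1-o(1))|d|s_1/(2\pi)$, which is the claim. □

**Proof of Theorem 2.** The ratio of cosines is less than two, so the restriction on $\mathsf{Gap}$ made in Section 5 is harmless. Lemma 5 then gives $\nu(T\mathcal Q)\le CT^2\lambda$. Place a grid of cubes of side $\ell$, separated by gaps of width $2K$. Since $\ell\lambda^6=\ell^3\lambda^2/T$, the light cubes cover all of $T\mathcal Q$ except volume $o(T^3)$.

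*Row phases.* Fix a light cube $\mathcal C$, and rotate the plane so that $\Theta_0=1$. Call a good point *aligned* if $|\Theta-1|<\lambda^{-10}$. At such a point, choose the chart with $|\theta|\le C\varepsilon$. These charts differ only by translations in $\Lambda$. Since $n_k\cdot\Lambda=h\mathbb Z$, the phase $\vartheta_k=n_k\cdot u/h$ is well defined modulo one near the aligned set. Put
$$\mathsf A_k=\frac{n_k\cdot(dx-v\,dt)}{ah},\qquad \alpha_k=ah\,(d\vartheta_k-\mathsf A_k).$$

*Slices.* Let $v_0$ be the velocity at the center of $\mathcal C$. For each $k$, use coordinates $(t,s,\tau)$ with $x=v_0t+sn_k+\tau e_k$. They preserve volume. Slice $\mathcal C$ by the planes $\tau=\text{const}$. Using $(\partial_t+v\cdot\nabla)a=\frac a2\operatorname{div}v$ on $\mathcal Q$, we find that on each plane
$$d\mathsf A_k=\frac{n_k\cdot Dn_k+O(\ell/T)}{ahT}\,dt\wedge ds,$$
where $D$ and $a$ may be taken at the center.

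By Lemma 7 and Markov's inequality, all planes outside a set of $\tau$ of measure $C_\varepsilon\ell/\lambda$ satisfy, within $2\mathcal C$,
$$\int|\Theta-1|^2\le\lambda^{20},\qquad \int\nu(B(y,K+1))\le\lambda^{10}.$$
Call these planes *typical*.

On a typical plane, consider a point of $\mathcal C$ that is not aligned. The unit disc around it contributes at least $c\lambda^{-40}$ to the first integral, because $\Theta$ is Lipschitz, or at least $c\varepsilon^2$ to the second. All such points are therefore covered by $C_\varepsilon\lambda^{60}$ discs of bounded radius. Over the aligned points of the plane, $\int|\Theta-1|^4\le1$.

Let $G_k$ be the set of aligned points of $\mathcal C$ on typical planes. Let $\alpha_k^s,\alpha_k^t$ be the components of $\alpha_k$ along these planes. On almost every typical plane, apply Lemma 8 after an area-preserving linear change that equalizes the two weights below. Integrating in $\tau$ gives
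$$\int_{G_k}\Big(S(\alpha_k^s)^2+\frac{m\mu}3(\alpha_k^t)^2\Big)\ge\sqrt{\frac{Sm\mu}3}\;ah\,|n_k\cdot Dn_k|\,\frac{\ell^3\lambda}{4\pi T}-o(\ell\lambda^5).\tag{9}$$

*Comparison with the cost.* At aligned points, the definitions in Lemma 6 give
$$\alpha_k^s=n_k\cdot R_\theta(I+H)n_k-1,\qquad \alpha_k^t=n_k\cdot\big[-a\nabla u\,w+(a\nabla u-I)(v_0-v)\big].$$
There is no term of first order in $\theta$ alone. By (3) and Lemma 7,
$$|\alpha_k^s-n_k\cdot Hn_k|+|\alpha_k^t+n_k\cdot w|\le C\big(|\Theta-1|^2+\omega+\ell^2/T^2\big).$$
Since $\omega<\varepsilon^2$, the square of the right side has integral at most $C\ell+C\varepsilon^2\nu(\mathcal C^+)$ over $G_k$.

We have $\sum_k(n_k\cdot Hn_k)^2=q(H)$ and $\sum_k(n_k\cdot w)^2=\frac32|w|^2$. Use $(x+y)^2\le(1+\varepsilon)x^2+2y^2/\varepsilon$ in each term, and then apply (4). The left sides of (9) then sum to at most $(1+C\varepsilon)\nu(\mathcal C^+)+o(\ell\lambda^5)$.

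Let $\phi_{\mathcal C}\in[0,\pi/12]$ be the least angle between some $e_k$ and a direction of maximal shear at the center. Then
$$\sum_k|n_k\cdot Dn_k|=\frac\gamma2\sum_k\Big|\sin\Big(2\phi_{\mathcal C}+\frac{2\pi k}3\Big)\Big|=\gamma\cos\Big(\frac\pi6-2\phi_{\mathcal C}\Big).\tag{10}$$
Since $\mu a^2=1/h$ and $\ell\lambda^5=\ell^3\lambda/T$, we conclude that
$$(1+C\varepsilon)\,\nu(\mathcal C^+)\ge\Big(g\,\frac{\cos(\pi/6-2\phi_{\mathcal C})}{\cos(\pi/6)}-o(1)\Big)\frac{\ell^3\lambda}T .\tag{11}$$

*Summation.* All of a light cube, except volume $o(\ell^3)$, is aligned. Suppose that $(t+s,x)$ is aligned for an integer $t$ and some $s\in[0,1)$. The two stores nearest to $x$ on day $t$ are Delaunay neighbors, and the line joining them is within $C\varepsilon$ of some direction $e_k$.

The left side of (10) is Lipschitz in $D$ and in the orientation. In (11), we may therefore replace the cube's value by the average of the integrand of Theorem 2, with error $C\varepsilon+o(1)$. The sets $\mathcal C^+$ are disjoint. Sum (11) over light cubes, apply Lemma 5, and let $T\to\infty$ and then $\varepsilon\to0$. □

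**Proof of Theorem 3.** Theorem 1, for arbitrary $\varepsilon$, gives the upper bound. Theorem 2 gives the lower bound.

If $v\equiv0$, then $\Gamma=0$. Conversely, $\Gamma=0$ forces the spatial Hessian of $p$ to be a multiple of the identity, and that multiple must be constant in $x$. The flow then consists of translations and positive homotheties. Such a map carries $\mathcal X$ onto itself only if it is the identity, so $v\equiv0$.

In that case $z$ depends only on $x$, and $\beta=b-\partial_tp$ depends only on $t$. Hence $\rho=\beta/(zM'(z)-M(z))$ has product form. □
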